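# A short proof of the global convergence condition for output error identification

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider output error identification of a stable system that belongs to the model set, and assume that the true parameter is the only global minimizer of the asymptotic criterion. Eckhard and Bazanella showed that a ball of stable models centred at this parameter is a candidate domain of attraction of steepest descent if, throughout the ball, the ratio T of the true denominator to the model denominator has positive real part at the excited frequencies. This note gives a simpler proof, in which the model is never differentiated. Moving the parameter straight towards its true value divides the model error by 1 + sT, with s ≥ 0, and the result follows because this factor has modulus at least one and grows with s.

**Keywords:** Output error method, steepest descent, positive realness, input design.

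## 1. INTRODUCTION

The output error criterion is not convex, and a gradient search may stop at a model far from the true system. Whether this happens depends on the starting point and on the input, which shapes the criterion. It is therefore useful to know when the negative gradient points towards the true parameter throughout a given region.

The known answer is a positive realness condition. Conditions of this kind appear in Söderström and Stoica [1982], in Goodwin et al. [2003] and Zou and Heath [2009] for maximum likelihood estimation, and in Bazanella et al. [2008] for controller tuning. Eckhard and Bazanella [2011] proved two forms of the result for output error models. Their Theorem 2 imposes the condition at all frequencies, and their Theorem 6 imposes it only on the low and high frequency bands to which the input is confined. Later work on shaping the criterion includes Eckhard et al. [2013, 2017].

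The proofs known to me compute the gradient of the model, multiply it by the parameter error, and rearrange until the ratio of denominators appears. The closest to this note is the compact proof of Hardt et al. [2018, Lemma 3.3] for a white input. It takes partial derivatives with respect to the numerator and the denominator and combines them by the chain rule. The same calculation can be organized through the classical pseudo-linear regression formulas [Ljung and Söderström, 1983], using one identity for the gradient and another for the error.

The objective here is to remove that calculation. One identity between fractions compares the errors of two models directly, and it gives both theorems of Eckhard and Bazanella under their hypotheses. The conclusions are known, and the quantitative inequality obtained on the way is, for a white input, that of Hardt et al. Only the proof is offered as new.

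Section 2 fixes the notation and the assumptions. Section 3 contains the proof. Section 4 expresses the condition as a constraint on the input, Section 5 works through an example, and Section 6 concludes.

## 2. PRELIMINARIES

The data come from a discrete-time single-input single-output system

$$y(t)=G_0(q)u(t)+e(t),$$

where q is the forward shift and e is zero-mean white noise of variance $\sigma_e^2$, uncorrelated with the quasi-stationary input u. The model is $G(\theta)=N(\theta)/A(\theta)$, with

$$N(\theta)=q^{-d}(b_0+\dots+b_mq^{-m}),\qquad A(\theta)=1+f_1q^{-1}+\dots+f_nq^{-n}$$

and real parameter vector $\theta=(b,f)$. Both N and A are affine in θ. Inside integrals and frequency conditions, q stands for $e^{j\omega}$.

Let Γ be the open set of stable parameters, those for which $A(\theta)$, as a polynomial in $q^{-1}$, has no zero in the closed unit disc. The system is assumed to be in the model set: $G_0=G(\theta_*)$ for some $\theta_*\in\Gamma$. Write $N_*=N(\theta_*)$, $A_*=A(\theta_*)$ and

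$$T(\theta)=A_*/A(\theta).$$

Let $d\mu=\Phi_u(\omega)\,d\omega/2\pi$ be the spectral measure of the input. It is finite and may contain spectral lines. Its support S, the set of *excited frequencies*, is compact. For $\theta\in\Gamma$ the asymptotic mean square prediction error is

$$J(\theta)=\sigma_e^2+W(\theta),\qquad W(\theta)=\int|G(\theta)-G_0|^2\,d\mu. \tag{1}$$

This function is smooth on Γ, because $|A(\theta)|$ is bounded away from zero on the unit circle, locally uniformly in θ. The steepest descent algorithm is

$$\theta_{i+1}=\theta_i-\gamma_i\nabla J(\theta_i),\qquad\gamma_i>0. \tag{2}$$

**Definition 1.** A set $\mathcal B\subset\Gamma$ is a *candidate domain of attraction* (candidate DOA) if

$$(\theta-\theta_*)^T\nabla J(\theta)>0\qquad\text{for all }\theta\in\mathcal B,\ \theta\ne\theta_*. \tag{3}$$

Eckhard and Bazanella use this name for balls centred at $\theta_*$. Since (3) will be proved point by point, any set may be allowed.

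**Assumption U.** The set $\mathcal B$ under consideration contains no global minimizer of J other than $\theta_*$. Equivalently, $W(\theta)>0$ for all $\theta\in\mathcal B\cap\Gamma$ with $\theta\neq\theta_*$.

Eckhard and Bazanella make this assumption tacitly when they call $\theta_*$ *the* global minimum. It cannot be dropped, since the gradient vanishes at any other minimizer and (3) fails there. Conditions that guarantee uniqueness are studied by Bazanella et al. [2012].

## 3. CONVERGENCE OF THE ALGORITHM

The first lemma explains the name in Definition 1. It is due to Bazanella et al. [2008] and is proved here for completeness. The main theorem does not depend on it.

**Lemma 1.** Let $\mathcal B$ be an open ball centred at $\theta_*$ that is a candidate DOA. For each $\theta_0\in\mathcal B$ there are step sizes for which the iterates (2) stay in $\mathcal B$ and converge to $\theta_*$.

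**Proof:** If an iterate equals $\theta_*$, so do all later ones. Otherwise put $g_i=\nabla J(\theta_i)$ and $\gamma_i=(\theta_i-\theta_*)^Tg_i/\|g_i\|^2$, which is positive by (3). Then

$$\|\theta_{i+1}-\theta_*\|^2=\|\theta_i-\theta_*\|^2-\frac{\big((\theta_i-\theta_*)^Tg_i\big)^2}{\|g_i\|^2}.$$

The distances to $\theta_*$ therefore decrease to some $r\ge0$. If $r>0$, the subtracted term is a continuous positive function of $\theta_i$ on the compact shell $r\le\|\theta-\theta_*\|\le\|\theta_0-\theta_*\|$. Every step would then lower the squared distance by at least a fixed amount, which is impossible. ∎

It remains to establish (3). This is the main result.

**Theorem 2.** Let $\theta\in\Gamma$ and $c\ge0$. If $\Re\,T(\theta)\ge c$ on S, then

$$(\theta-\theta_*)^T\nabla J(\theta)\ \ge\ 2c\,W(\theta). \tag{4}$$

Consequently, a set $\mathcal B\subset\Gamma$ satisfying Assumption U is a candidate DOA if $\Re\,T(\theta)>0$ on S for every $\theta\in\mathcal B$.

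**Proof:** Write N, A, T for their values at θ. Move towards $\theta_*$ along

$$\theta(s)=\frac{\theta+s\theta_*}{1+s},$$

with $s\ge0$ small enough that $\theta(s)\in\Gamma$. The numerator and denominator of the model are affine in the parameter, and $N_*=G_0A_*$. Hence

$$G(\theta(s))-G_0=\frac{N+sN_*}{A+sA_*}-G_0=\frac{N-G_0A}{A+sA_*}=\frac{G(\theta)-G_0}{1+sT}. \tag{5}$$

On S we have $|1+sT|\ge1+cs$, so

$$W(\theta(s))\le\frac{W(\theta)}{(1+cs)^2},$$

with equality at $s=0$. Since $\theta'(0)=\theta_*-\theta$, comparing right derivatives at $s=0$ gives $(\theta_*-\theta)^T\nabla J(\theta)\le-2cW(\theta)$, which is (4).

For the last assertion take $c=\min_S\Re\,T(\theta)$. This is positive because S is compact, and $W(\theta)>0$ for $\theta\neq\theta_*$ by Assumption U. ∎

The ingredients of (5) are elementary and old. The fraction $(N+sN_*)/(A+sA_*)$ is a weighted mediant of the model and the system, and $N-G_0A$ is the linearized error of Levy [1959]. What matters is that this numerator does not depend on s.

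The identity also shows why positive realness is the relevant condition. Unless the error is already zero, its modulus at a given frequency decreases all the way from θ to $\theta_*$ exactly when $|1+sT|$ increases for $s\geq 0$, that is, when $\Re\,T\ge0$.

No information is lost by this route. For any $\theta\in\Gamma$, the derivative of $|1+sT|^{-2}$ at $s=0$ is $-2\Re\,T$. Thus (5) also yields the exact formula behind the earlier proofs:

$$(\theta-\theta_*)^T\nabla J(\theta)=2\int\Re\{T(\theta)\}\,|G(\theta)-G_0|^2\,d\mu. \tag{6}$$

The two theorems of Eckhard and Bazanella [2011] are special cases of Theorem 2. In the first, stability need not be assumed.

**Corollary 3** (their Theorem 2). Let $\mathcal B$ satisfy Assumption U. If $\Re\,T(\theta)>0$ at every frequency for every $\theta\in\mathcal B$, then $\mathcal B$ is a candidate DOA.

**Proof:** Only $\mathcal B\subset\Gamma$ has to be checked. As a function of $q^{-1}$, the ratio $A(\theta)/A_*=1/T(\theta)$ is analytic on the closed unit disc. Its real part is positive on the circle, and hence on the disc by the minimum principle. So $A(\theta)$ has no zero in the disc. ∎

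**Corollary 4** (their Theorem 6). Let $\mathcal B\subset\Gamma$ satisfy Assumption U. Let $\omega_l<\omega_h$ be such that, for all $\theta\in\mathcal B$,

$$|\angle T(\theta)|<\pi/2\qquad\text{whenever }|\omega|\le\omega_l\text{ or }\omega_h\le|\omega|\le\pi. \tag{7}$$

If the input has no power in $\omega_l<|\omega|<\omega_h$, then $\mathcal B$ is a candidate DOA.

**Proof:** The set S lies in the bands of (7), where $\Re\,T(\theta)>0$. ∎

Band edges $0<\omega_l<\omega_h<\pi$ satisfying (7) exist whenever $\mathcal B$ lies in a compact subset of Γ. Indeed, a stable denominator is a real polynomial in $q^{-1}$ that equals 1 at the origin and has no zero in $[-1,1]$. It is therefore positive at $\pm1$, so $T(\theta)>0$ at $\omega=0$ and $\omega=\pi$. Uniform continuity then gives bands common to all θ in the compact set.

## 4. EXPERIMENT DESIGN

To use Theorem 2 in a design, one must decide which frequencies are admissible for all models in a prescribed region. Eckhard and Bazanella [2011] treat an ellipsoidal region by the S-procedure, solving a linear matrix inequality at each frequency. Because $1/T$ is affine in the parameter, the test can be written in closed form.

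For a positive definite $n\times n$ matrix P, define

$$\mathcal E=\{\theta:(f-f_*)^TP(f-f_*)<1\},\qquad h(\omega)=\Re\left\{\frac{[e^{-j\omega}\ \cdots\ e^{-jn\omega}]^T}{A_*(e^{j\omega})}\right\}.$$

**Corollary 5.** Suppose that

$$h(\omega)^TP^{-1}h(\omega)\le1\qquad\text{for all }\omega\in S. \tag{8}$$

Then every set $\mathcal B\subset\mathcal E\cap\Gamma$ satisfying Assumption U is a candidate DOA.

**Proof:** For $\theta\in\mathcal B$ and $\omega\in S$, the Cauchy–Schwarz inequality gives $|h^T(f-f_*)|<1$. Hence

$$\Re\{1/T(\theta)\}=1+h^T(f-f_*)>0.$$

The real parts of T and $1/T$ have the same sign, so Theorem 2 applies. ∎

For a multisine on a fixed grid, (8) says that the power must be zero at each frequency that fails the test. This constraint is linear in the powers. Like the original test, it involves the true denominator, which in practice has to be estimated.

## 5. EXAMPLE

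Take

$$G(\theta)=\frac{b\,q^{-1}}{1+f_1q^{-1}+f_2q^{-2}},\qquad\theta_*=(1,\,-1,\,3/4),$$

and let $\mathcal B$ be the open ball of radius 1/4 centred at $\theta_*$. In this ball $1/2<f_2<1$ and $|f_1|<5/4<1+f_2$, so $\mathcal B\subset\Gamma$.

Any input with two sinusoids at distinct frequencies in $(0,\pi)$ ensures Assumption U. Indeed, $W(\theta)=0$ forces the polynomial $bA_*-A(\theta)$, of degree at most two, to vanish at four points. This gives $\theta=\theta_*$.

With $P=16I$ we have $\mathcal B\subset\mathcal E$, and (8) becomes $\|h(\omega)\|\le4$. Moreover,

$$e^{j\omega}A_*(e^{j\omega})=\tfrac74\cos\omega-1+\tfrac j4\sin\omega.$$

### 5.1 An input that violates the constraint

At $\omega=\pi/3$ one finds $h=(-2,-4)$, so the test fails. The point $\theta=(1,-0.9,0.97)$ lies in $\mathcal B$, and at this frequency it has $\Re\{1/T\}=-0.08$ and $G(\theta)\ne G_0$. Apply the input

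$$u(t)=\sin(\pi t/3)+\epsilon\sin(\pi t/2).$$

For small $\epsilon>0$ the right side of (6) is negative at θ. The ball is then not a candidate DOA, although the global minimizer is unique.

### 5.2 An input that satisfies the constraint

For $\pi/2\le|\omega|\le\pi$ we have $|A_*|\ge1$, and therefore $\|h\|\le\sqrt2$. The input

$$u(t)=\sin(\pi t/2)+\sin(2\pi t/3)$$

thus satisfies (8). By Corollary 5 and Lemma 1, steepest descent with suitable step sizes converges to $\theta_*$ from every point of $\mathcal B$.

## 6. CONCLUSION

The positive realness condition for output error identification follows from the single identity (5), which says that moving towards the true parameter divides the error by $1+sT$. The argument covers the all-frequency and band-limited theorems together and needs no formula for the gradient. As in the original results, it concerns the asymptotic criterion, with the system in the model set and a unique global minimizer.

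## REFERENCES

A. S. Bazanella, X. Bombois, and M. Gevers. Necessary and sufficient conditions for uniqueness of the minimum in prediction error identification. *Automatica*, 48, 2012.

A. S. Bazanella, M. Gevers, L. Mišković, and B. D. O. Anderson. Iterative minimization of H₂ control performance criteria. *Automatica*, 44:2549–2559, 2008.

D. Eckhard and A. S. Bazanella. On the global convergence of identification of output error models. In *18th IFAC World Congress*, pages 9058–9063, Milan, 2011.

D. Eckhard, A. S. Bazanella, C. R. Rojas, and H. Hjalmarsson. Input design as a tool to improve the convergence of PEM. *Automatica*, 49(11):3282–3291, 2013.

D. Eckhard, A. S. Bazanella, C. R. Rojas, and H. Hjalmarsson. Cost function shaping of the output error criterion. *Automatica*, 76:53–60, 2017.

G. C. Goodwin, J. C. Agüero, and R. E. Skelton. Conditions for local convergence of maximum likelihood estimation for ARMAX models. In *13th IFAC Symposium on System Identification*, Rotterdam, 2003.

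M. Hardt, T. Ma, and B. Recht. Gradient descent learns linear dynamical systems. *Journal of Machine Learning Research*, 19, 2018. arXiv:1609.05191.

E. C. Levy. Complex-curve fitting. *IRE Transactions on Automatic Control*, AC-4:37–43, 1959.

L. Ljung and T. Söderström. *Theory and Practice of Recursive Identification*. MIT Press, 1983.

T. Söderström and P. Stoica. Some properties of the output error method. *Automatica*, 18:93–99, 1982.

Y. Zou and W. P. Heath. Conditions for attaining the global minimum in maximum likelihood system identification. *IFAC Proceedings Volumes*, 42(10):1110–1115, 2009.
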